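# The Price of Covariate Shift in the Reduction from Reinforcement Learning to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate occupancy features must be for reinforcement learning (RL) with a generative model. The reduction from RL to online learning of Cheng, Tachet des Combes, Boots and Gordon tolerates a feature error of order $1/H$, where $H=1/(1-\gamma)$. For $\ell_1$ error, we show that this is optimal up to a logarithm. For pointwise relative error $\alpha$, the limit is instead $H^{-1/2}$. When $\alpha\le H^{-1/2-c}$ for a fixed $c>0$, a modified reduction learns with polynomially many samples and no approximation bias. When $H^{-1/2}\ll\alpha\le H^{-1/8}$ and the optimal policy is deterministic, the minimax sample complexity at constant accuracy is
$$\exp\Big(\tilde\Theta\big((\alpha^2H)^{2/3}\big)\Big).$$
The lower bound applies to every algorithm, with two actions and at most $H^2$ features, although the features represent an optimal policy exactly.

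## 1 INTRODUCTION

Reinforcement learning (RL) in a large state space relies on features, and features are rarely exact. A small error in them can grow over the planning horizon. We would therefore like to know how much error a sample-efficient learner can survive.

We study this question for the reduction from RL to no-regret online learning of Cheng et al. [1]. Like other methods based on linear programming [2, 3], it approximates the optimal state-action distribution $\mu^*$ by a combination $\mu_\theta$ of $d$ known features. Even with unrestricted value functions, its guarantee contains the bias $H\min_\theta\|\mu_\theta-\mu^*\|_1$, where $H$ is the effective horizon. The guarantee is thus informative only for errors below $1/H$.

We first show that no learner with $N$ samples can improve this factor of $H$ by more than $O(\log N)$ (Proposition 1). We then suppose that the error is spread evenly, so that $\mu^*$ is within a factor $1\pm\alpha$ of some $\mu_\theta$ at every state-action pair. The difficulty is now governed by $\alpha^2H$. Our main result is a lower bound of $\exp(\tilde\Omega((\alpha^2H)^{2/3}))$ samples for $\alpha\le H^{-1/8}$ (Theorem 1). We also prove that both the threshold $H^{-1/2}$ and the exponent $2/3$ are correct (Theorems 2 and 3).

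The closest lower bounds concern policy search with a reset distribution [4]. Krishnamurthy, Li and Sekhari [5] prove exponential bounds in two settings: a generative model without a reset distribution, and resets without an optimal policy in the class. They also give an efficient algorithm for Block MDPs with both kinds of access, under a coverage condition on all transitions. Li [6] allows the class to contain an optimal policy. For proper deterministic learners that sample trajectories, he proves bounds of $\exp(\Omega(H))$ and $\exp(\Theta(\sqrt H))$ under two conditions that cover all policies up to a constant factor.

Our learner has both a generative model and the reset distributions, may output any policy, and faces a mismatch that tends to zero. Our coverage condition concerns only the optimal policy, so it is incomparable with Li's. We borrow from [6] the use of decoys that are repaid later and the grouping of actions into blocks. Random state names are standard [5, 7], and biased paths planted in random trees appear in [8].

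## 2 SETUP & PRELIMINARIES

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transitions $P$, rewards $r\in[0,1]$, initial distribution $p$, and $H=1/(1-\gamma)\ge2$. Values are normalized:
$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Bigm|s_0=s\Big]\in[0,1].$$
The occupancy measure of $\pi$ is $\mu^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$, with $s_0\sim p$. For $v:\mathcal S\to\mathbb R$, put
$$Q_v(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}v(s'),\qquad \mathbf a_v(s,a)=H\big(Q_v(s,a)-v(s)\big).$$
The performance difference lemma [4; 1, Lemma 2] states that
$$(\mu^\pi)^\top\mathbf a_v=V^\pi(p)-p^\top v.\tag{1}$$

A *sample* is a draw from $p$, or a query $(s,a)$ that returns the reward and a next state. A learner may be adaptive, randomized and computationally unbounded. It outputs a policy $\hat\pi$, possibly history-dependent, which then runs without the generative model. Its *error* is $\mathbb E[V^*(p)-V^{\hat\pi}(p)]$.

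### 2.1 The Reduction with Function Approximators

The learner knows $d\ge2$ distributions $\psi_1,\dots,\psi_d$ on $\mathcal S\times\mathcal A$. For $\theta$ in the simplex, let $\mu_\theta=\sum_j\theta_j\psi_j$. Let $\pi_\theta(a|s)\propto\mu_\theta(s,a)$, taken to be uniform at states of zero mass.

After $T$ rounds, with value approximators $v_\theta$, Corollary 1 and Proposition 5 of [1] give
$$V^*(p)-V^{\hat\pi}(p)\le\frac{\mathrm{Regret}_T}{T}+H\min_\theta\Big(\|\mu_\theta-\mu^*\|_1+2\|v_\theta-V^{\hat\pi}\|_\infty\Big).\tag{2}$$
Our subject is the first approximation term, which remains when $v$ is unrestricted. We do not assume that the learner has accurate value features.

### 2.2 Relative Accuracy

Let $0<\alpha\le1/8$ be known. The features are **$\alpha$-accurate** if some $\theta^*$ and some optimal stationary policy $\pi^*$, with occupancy measure $\mu^*$, satisfy
$$|\mu^*(s,a)-\mu_{\theta^*}(s,a)|\le\alpha\,\mu_{\theta^*}(s,a)\quad\text{for all }s,a.\tag{3}$$
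Under (3), the first approximation term in (2) is at most $\alpha H$. Throughout, we write
$$x=\alpha^2H.$$

The two measures in (3) have the same support. If $\pi^*$ is deterministic, then $\pi_{\theta^*}$ agrees with it wherever it goes, and only the state marginal is wrong. This is the mismatch that [1] calls covariate shift.

## 3 A PLANTED-PATH VIEW

Accurate features let the learner restart anywhere along an optimal trajectory. A generative model then lets it compare both actions from the same state. An ordinary combination lock would be solved backward, one bit at a time.

To prevent this, we hide the optimal path in a tree of random coins. From any restart, the next coin on the path will look like every other coin, and reaching a later one will require $k$ correct actions in a row. The two lemmas of this section are proved in Appendix A.

### 3.1 Stages, Scripts and Trees

The actions are $0$ and $1$. Time is divided into *blocks* of $k$ steps, and blocks are grouped into consecutive *stages* $g=0,\dots,G$. Stage $g$ consists of some *coin blocks* followed by one *lock block*. It ends at time $t_g$, and we put $D=t_G$. Each stage has a prize $c_g>0$. It also has a rule that accepts or rejects a string of coins (bits), one for each of its coin blocks.

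A *script* specifies a birth time at the start of a coin block, a set of *active* stages, and a coin for every coin block. We fix a finite set $\Omega$ of scripts with rational weights $w\ge0$. Let $w_j$ be the restriction of $w$ to scripts born no later than the start of block $j$.

Draw a *key* $z\in\{0,1\}^D$ uniformly. A *node* is an action string of length at most $D$, and it is *on the key* if it is a prefix of $z$. Fix $b\in(0,1)$. A *tree* with script $\omega$ attaches a coin to each node that ends a coin block. On the key, this is the script's coin. Elsewhere it is an independent Bernoulli$(b)$ variable.

A node of length $t_g$ *wins stage $g$* if $g$ is active, the node agrees with $z$ before stage $g$, and one of the following holds:

- **(a)** The coins it passes in stage $g$ are accepted.
- **(b)** It agrees with $z$ on the lock block of stage $g$, and either $g=G$ or it disagrees with $z$ in a coin block of stage $g$.

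In particular, the key wins an active stage $g$ exactly when the script's coins are accepted or $g=G$. We require four conditions.

**(C1) Repayment.** For each script and each active stage $g$, the prizes that the key wins in stages $g,\dots,G$ total at least $c_g$.

**(C2) Disguise.** Each block $j$ has a rational measure $\nu_j$ on $\Omega$ with the same total mass as $w_j$. For lock blocks, $\nu_j=w_j$. For a coin block $j$ of stage $g$, coin $j$ is Bernoulli$(b)$ under $\nu_j$, conditionally on $g$ being active and on the earlier coins of stage $g$.

**(C3) Rarity.** Independent Bernoulli$(b)$ coins are accepted with probability at most $1/4$ in stage $0$, and at most $\delta$ in each later stage. Scripts that are active and rejected in stage $G$ carry at most a $\delta$ fraction of $w$.

**(C4) Normalization.** Scripts born at time $0$ have total weight $1$ and are active in stage $0$. All scripts together weigh at most $2$. We have $c_0=1/6$, and the numbers $u_g=c_g\gamma^{-t_g}$ sum to at most $1$.

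### 3.2 The MDP

Let $M$ and $\Lambda$ be large integers, with every $\Lambda\nu_j(\omega)$ integral. Draw $M$ independent trees for each script.

A *latent state* in layer $h\in\{0,\dots,D-1\}$ is a tree together with a node of length $h$. Suppose that its script is $\omega$ and that its next action belongs to block $j$. It is represented by $M+\Lambda\nu_j(\omega)$ states if its node is on the key, and by $M$ states otherwise. The states of each layer are named by a uniformly random bijection.

An action appends a bit to the node, and the next state is a uniform representative of the new latent state. There are also two absorbing states, a goal and a sink. The goal pays reward $1$, and all other rewards are $0$.

The action that completes stage $g$ stops the episode with probability $u_g/(1-\sum_{g'<g}u_{g'})$. A stopped episode goes to the goal if the new node wins stage $g$, and to the sink otherwise. An episode that completes stage $G$ without stopping goes to the sink.

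Put $\sigma_h=\gamma^h(1-\sum_{g:t_g\le h}u_g)$. The distribution $p$ gives a latent state in layer $h$ a mass proportional to
$$\sigma_h\Big(M\,\mathbf 1[h=0\text{, or its last action differs from the key's}]+\Lambda w(\omega)\,\mathbf 1[\text{on the key, and }\omega\text{ is born at }h]\Big),$$
spread uniformly over its representatives.

For each layer and action, one feature is the uniform distribution on that layer paired with that action. Two more features are point masses on the absorbing states with action $0$. Thus $d=2D+2$. Neither the state space nor the features depend on the random choices.

**Lemma 1.** *The deterministic policy $\pi^*$ that plays the key's action in each layer, and $0$ after absorption, is optimal at every state. There is a $\theta^*$ such that $\mu_{\theta^*}$ and $\mu^*$ have the same support. On this support, $\mu^*/\mu_{\theta^*}$ takes only the value $1$ and values of the form*
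$$\frac{M+\Lambda w_j(\omega)}{M+\Lambda\nu_j(\omega)}.$$

**Lemma 2.** *Suppose that $(N+G+1)(2^{-k}+\delta)\le1/200$. For suitable $M$ and $\Lambda$, every learner with at most $N$ samples has error at least $1/30$ on some outcome of the construction.*

### 3.3 The Classic Bias Is Tight

One stage is enough to settle the case of $\ell_1$ error. Below, $c>0$ and $C$ denote absolute constants.

**Proposition 1.** *If $\alpha H\ge C$, there is a family of two-action MDPs sharing $d\le H$ features, with the following properties. In each MDP, some $\pi_{\theta^*}$ is optimal and $\mu^*\le(1+\alpha)\mu_{\theta^*}$, so that $\|\mu_{\theta^*}-\mu^*\|_1\le2\alpha$. Every learner with at most $e^{c\alpha H}$ samples has error at least $1/30$ on some member.*

*Proof.* Decreasing $\alpha$ by at most a factor of two, assume that $1/\alpha$ is an integer. Use one stage with $2/\alpha$ coin blocks, which accepts only the all-ones string. Set $k=\lfloor\alpha H/16\rfloor$, $b=1/(1+\alpha)$ and $c_0=1/6$. Then $D\le H/4$ and $\gamma^D\ge3/4$.

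All scripts are active and born at time $0$. The all-ones script has weight $1$, and the others have weight $0$. For a coin block $j$, let $\nu_j$ give mass $b$ to the all-ones script and mass $1-b$ to the script whose only zero is coin $j$.

Since $b^{2/\alpha}\le1/4$, conditions (C1)–(C4) hold with $\delta=0$. Moreover $w_j\le(1+\alpha)\nu_j$. Lemmas 1 and 2 give the claim. ∎

Taking $\alpha$ of order $(\log N)/H$ shows that the factor $H$ multiplying the $\ell_1$ error cannot be replaced by $o(H/\log N)$.

## 4 THE LOWER BOUND

In Proposition 1, the features put mass on states that the optimal policy almost never visits. Condition (3) forbids this. Every decoy must now be a true part of $\mu^*$, and the key must be optimal for the decoys too.

**Theorem 1.** *Suppose that $x=\alpha^2H\ge C$ and $\alpha\le H^{-1/8}$. There is a family of two-action MDPs sharing $d\le H^2$ features, which are $\alpha$-accurate for a deterministic optimal policy in each member. Every learner with at most*
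$$\exp\Big(c\,x^{2/3}/\log^{1/3}x\Big)$$
*samples has error at least $1/30$ on some member.*

The construction has $\log|\mathcal S|=\mathrm{poly}(H)$.

### 4.1 Proof of Theorem 1

The first stage biases the key's coins by $\alpha$. Over about $H/k$ blocks, this separates the key from other paths except with probability $e^{-\lambda}$, where $\lambda$ is of order $x/k$. The rare scripts on which the key fails must be repaid.

Each middle stage halves the outstanding debt, while multiplying the weight of the scripts that are owed it. After $R\approx\lambda/\log k$ such stages, the debt is small enough to be postponed for about $RH$ steps despite discounting. The last stage uses this time to reduce the failure probability to $e^{-\lambda R}$. Balancing $k$ against $\lambda R$ gives the exponent $2/3$.

**Parameters.** As before, assume that $1/\alpha$ is an integer. Set $b=1/2$ and
$$k=\big\lfloor(x^2/\log x)^{1/3}\big\rfloor,\qquad n_0=\Big\lfloor\frac H{8k}\Big\rfloor,\qquad\lambda=\frac{\alpha^2n_0}8,\qquad R=\Big\lfloor\frac\lambda{\log(k+1)}\Big\rfloor.$$
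Since $x\le H^{3/4}$ and $x$ is large, we have $k^2\le H/8$, and so $n_0\ge k$. Also $\lambda=\Theta((x\log x)^{1/3})$, $R\ge1$, and $\lambda R=\Theta(k)$.

**Stages.** Let $G=R+1$.

- Stage $0$ has $n_0$ coin blocks and stage $G$ has $Rn_0$. Both accept when the fraction of ones is at least $1/2+\alpha/4$.
- Each middle stage $1,\dots,R$ has $k$ coin blocks and accepts only the all-ones string.

The prizes are $c_g=2^{-g}/6$ for $g\le R$, and $c_G=c_R$. Hence
$$c_g=\sum_{g'>g}c_{g'}\qquad(g\le R).\tag{4}$$
Each stage $g\le R$ lasts at most $H/4$ steps, and stage $G$ lasts at most $RH/4$. In particular, $d=2D+2\le H^2$. Since $\gamma^{H/4}\ge3/4$,
$$\sum_gu_g\le\frac16\Big(\sum_{g\ge0}2^{-g}(4/3)^{g+1}+2^{-R}(4/3)^{2R+1}\Big)\le\frac16\Big(4+\frac43\Big)<1.$$

**Scripts.** Call a coin *biased* if it is Bernoulli$((1+\alpha)/2)$. We describe groups of scripts by their total weights and the laws of their coins. Random coins are independent. In every group, the coins of stage $G$ are biased, and all coins not otherwise specified equal $1$.

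The initial group has weight $1$, is born at time $0$, and has biased coins in stage $0$. If these coins are accepted, only stage $0$ is active. Otherwise all stages are active. Let $q$ be the probability of rejection. Hoeffding's inequality gives $q\le e^{-\lambda}$.

For $1\le g\le R$ and $1\le i\le k$, the decoy group $(g,i)$ has weight $q_g=q(k+1)^{g-1}$. It is born at the start of the $i$th block of stage $g$ and is active in stages $g,\dots,G$. Its coins in stage $g$ are $i-1$ ones, then a zero, then fair coins.

**Conditions (C1), (C3) and (C4).** Whenever the key loses an active stage, all later stages are active and it wins them. So (4) gives (C1).

By Hoeffding's inequality, fair coins pass stage $0$ with probability at most $e^{-\lambda}\le1/4$. They pass stage $G$ with probability at most $e^{-\lambda R}$, and biased coins fail it with probability at most $e^{-\lambda R}$. Fair coins pass a middle stage with probability $2^{-k}$. So (C3) holds with $\delta=\max\{2^{-k},e^{-\lambda R}\}=e^{-\Omega(k)}$.

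The decoys weigh $q((k+1)^R-1)\le1$ in total, which completes (C4).

**Condition (C2).** Let $j$ be the $i$th coin block of a middle stage $g$, and take $\nu_j=w_j$. The scripts that are active in stage $g$ and born before it weigh $q+\sum_{g'<g}kq_{g'}=q_g$. All their coins in stage $g$ are ones.

Condition on stage $g$ being active and on its first $i-1$ coins. If these are all ones, the script is either one of those older scripts or a member of group $(g,i)$. The two cases have equal weight and opposite values of coin $j$. If one of these coins is zero, the script belongs to a group $(g,i')$ with $i'<i$, and coin $j$ is fair by definition.

Now let $j$ be a coin block of stage $0$ or $G$. Under $w_j$, coin $j$ is biased, independently of the activity of its stage and the earlier coins of that stage. Put $\nu_j=w_j/(1+\alpha)$ where coin $j$ is $1$, and $\nu_j=w_j/(1-\alpha)$ where it is $0$. This preserves the total mass and makes coin $j$ conditionally fair.

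**Conclusion.** In every block, $|w_j-\nu_j|\le\alpha\nu_j$. Lemma 1 therefore gives (3). Since $G=O(k)$ and $\delta=e^{-\Omega(k)}$, Lemma 2 applies to $N=\lfloor e^{ck}\rfloor$ for a small constant $c$. ∎

## 5 SAMPLE COMPLEXITY OF MIRROR DESCENT

We now show that Theorem 1 is sharp. The reduction of [1] uses the value function of the learned policy as its comparator. We use the value function of the best small perturbation of that policy instead. The improvement from the perturbation pays for the error in the features.

Let $\beta=2\alpha$. A *tilt* of a stationary policy $\pi$ is a policy
$$\pi'(a|s)=\pi(a|s)\Big(1+\beta\big(\chi(s,a)-\mathbb E_{a'\sim\pi(\cdot|s)}\chi(s,a')\big)\Big),\qquad|\chi|\le1.$$
Define
$$\bar Q_v(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_v(s,a),\qquad m_v(s)=\mathbb E_{a\sim\pi(\cdot|s)}|Q_v(s,a)-\bar Q_v(s)|.$$
Maximizing $\mathbb E_{a\sim\pi'}Q_v$ over $\chi$ gives $\mathcal Tv=\bar Q_v+\beta m_v$. So $\mathcal T$ is the Bellman optimality operator over tilts. Its fixed point $f^\pi\in[0,1]^{\mathcal S}$ is the value function of a tilt of $\pi$.

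> **Algorithm 1: Mirror descent with tilted values**
>
> 1. Set $\eta=(\epsilon/2)^{2+8x}/(14H^2)$ and $T=\lceil\eta^{-2}\log d\rceil$. Let $\theta_1$ be uniform.
> 2. For $n=1,\dots,T$, write $\pi_n=\pi_{\theta_n}$ and $f_n=f^{\pi_n}$.
>    - For each $j$, draw $(s,a)\sim\psi_j$. Compute an estimate $y_j\in[-1,1]$ of $Q_{f_n}(s,a)-f_n(s)$ with root mean square (RMS) error at most $\eta$.
>    - Set $\theta_{n+1,j}\propto\theta_{n,j}\exp\big(\sqrt{\log d/(2T)}\,(y_j+\alpha|y_j|)\big)$.
> 3. Output $\pi_n$ for a uniformly random $n\le T$.

**Theorem 2.** *Let the features be $\alpha$-accurate, let $e^{-H}\le\epsilon\le1/2$, and put $\Gamma=\max\{2,1/x\}$. Algorithm 1 has error at most $\epsilon$ and can be implemented with*
$$d\log d\cdot(H/\epsilon)^{O\left((1+x)^2(1+\log H/\log\Gamma)\right)}$$
*samples. If $\alpha\le H^{-1/2-c}$ for some $c>0$, this is $d\log d\cdot(H/\epsilon)^{O(1+1/c)}$.*

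### 5.1 Proof of Theorem 2

We first give a reduction with no approximation term. Define the gains and the regret by
$$\mathbf g_n=\mathbf a_{f_n}+\alpha|\mathbf a_{f_n}|,\qquad\mathrm{Regret}_T=\sum_{n=1}^T(\mu_{\theta^*}-\mu_{\theta_n})^\top\mathbf g_n.$$

**Proposition 2.** *Under (3), for every sequence $\theta_1,\dots,\theta_T$ and every $\epsilon\in(0,1)$, the regret is nonnegative and*
$$\frac1T\sum_n\big(V^*(p)-V^{\pi_n}(p)\big)\le\frac\epsilon2+\Big(\frac2\epsilon\Big)^{4x}\sqrt{\frac{2H\,\mathrm{Regret}_T}T}.$$

*Proof.* Fix $n$ and write $\pi=\pi_n$ and $f=f_n$. Since $f=\bar Q_f+\beta m_f$, at each state we have
$$\mathbb E_{a\sim\pi}\mathbf a_f=-H\beta m_f,\qquad\mathbb E_{a\sim\pi}|\mathbf a_f|\le H(1+\beta)m_f.$$
As $\alpha(1+\beta)\le\beta$, it follows that $\mu_{\theta_n}^\top\mathbf g_n\le0$. By (1) and (3),
$$0\le V^*(p)-p^\top f=(\mu^*)^\top\mathbf a_f\le\mu_{\theta^*}^\top\mathbf g_n\le(\mu_{\theta^*}-\mu_{\theta_n})^\top\mathbf g_n.\tag{5}$$

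Let $\pi'=\rho\pi$ be the tilt with value $f$. At each state, $\rho\ge1/2$, $\mathbb E_\pi\rho=1$ and $\mathbb E_\pi(\rho-1)^2\le\beta^2$. Hence
$$\mathbb E_{\pi'}\rho^{-2}=\mathbb E_\pi\rho^{-1}=1+\mathbb E_\pi\frac{(\rho-1)^2}{\rho}\le1+2\beta^2.$$
Put $\tau=\lceil H\log(2/\epsilon)\rceil$. The likelihood ratio $Z$ of $\pi$ to $\pi'$ over $\tau$ steps then satisfies $\mathbb E_{\pi'}Z^2\le e^{2\beta^2\tau}\le2(2/\epsilon)^{8x}$.

Let $\Delta_t=V^*(s_t)-Q_{V^*}(s_t,a_t)\in[0,1]$. By (1), the suboptimality of a policy is its expectation of $\sum_t\gamma^t\Delta_t$. The terms with $t\ge\tau$ contribute $\gamma^\tau$ times the suboptimality from $s_\tau$, which is at most $\epsilon/2$. For $X=\sum_{t<\tau}\gamma^t\Delta_t\in[0,H]$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\pi X=\mathbb E_{\pi'}[ZX]\le\sqrt{\mathbb E_{\pi'}Z^2\cdot H\,\mathbb E_{\pi'}X}\le(2/\epsilon)^{4x}\sqrt{2H\big(V^*(p)-p^\top f\big)}.$$
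Average over $n$, and apply concavity of the square root and (5). ∎

For gains in $[-2,2]$, the exponential update in Algorithm 1 has regret at most $\sqrt{8T\log d}$ [9, Theorem 2.2]. Given the past, $y_j+\alpha|y_j|$ estimates $\psi_j^\top\mathbf g_n/H$ with bias at most $2\eta$. Therefore $\mathbb E\,\mathrm{Regret}_T/T\le H(3\eta+4\eta)$. By Proposition 2, Jensen's inequality and the choice of $\eta$, the error is at most $\epsilon$.

It remains to estimate $f^\pi$. It solves a control problem, but one in which the control has little influence at each step. Appendix B proves the following lemma.

**Lemma 3.** *Let $0<\eta\le1/2$ and $\ell=\log(H/\eta)$. For any known $\pi$ and any $s$, one can estimate $f^\pi(s)$ with RMS error $\eta$ using*
$$\eta^{-3}(H\ell)^{O(1+(1+x)\ell/\log\Gamma)}$$
*samples. This also holds if rewards are observed through unbiased samples in $[0,1]$.*

To compute $y_j$, draw $O(\eta^{-2})$ next states. Apply Lemma 3 with accuracy $\eta/3$ at these states and at $s$. Form the empirical estimate of $Q_{f_n}(s,a)-f_n(s)$ and clip it to $[-1,1]$.

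Here $\ell=O((1+x)\log(H/\epsilon))=O(H^2)$, so $\log(H\ell)=O(\log H)$. Multiplying the cost of one estimate by $Td$ proves Theorem 2. ∎

### 5.2 Extension to Blocks of Actions

When $\pi^*$ is deterministic, we can pay for the mismatch once per block instead of once per step.

**Theorem 3.** *Suppose that (3) holds with a deterministic $\pi^*$, and let $e^{-H}\le\epsilon\le1/2$. Some learner has error at most $\epsilon$ using*
$$d^2\,(|\mathcal A|H/\epsilon)^{O((1+x^{2/3})\log H)}$$
*samples.*

The proof is in Appendix C. Now take two actions, $d\le H^2$, $\epsilon=1/40$ and a deterministic $\pi^*$. For $C\le x\le H^{3/4}$, Theorems 1 and 3 show that the minimax sample complexity $N^*$ satisfies
$$c\,\frac{x^{2/3}}{\log^{1/3}x}\le\log N^*\le C\,x^{2/3}\log^2H.$$

## 6 CONCLUSION

The tolerance $1/H$ in the reduction of [1] is essentially optimal for $\ell_1$ error. For relative error it can be raised to $H^{-1/2-c}$ for every $c>0$, and it cannot be raised to $H^{-1/2+c}$. Beyond the threshold, covariate shift costs $\exp(\tilde\Theta((\alpha^2H)^{2/3}))$ samples.

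Some gaps remain. For $\alpha>H^{-1/8}$, our lower bound stays at $\exp(\tilde\Omega(\sqrt H))$ and no longer matches Theorem 3. For randomized optimal policies, we identify the threshold but not the exponent above it. Our algorithms also have large polynomial factors, and the one in Theorem 3 takes time exponential in $d$.

# Appendix

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 1

**Optimality.** Apart from independent stopping, the latent dynamics are deterministic, so it suffices to compare action sequences. From layer $h$, the value of a sequence is $1/\sigma_h$ times the sum of the remaining prizes that it wins.

From a node off the key, no stage after the current one can be won. Suppose that the current stage can be won.

- If the node precedes the start of the lock block, it left the key in a coin block of this stage. Playing the key's actions then wins by (b).
- Otherwise all coins of the stage are fixed. Either every continuation wins by (a), or only the key's actions can win, by (b).

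From a node on the key, consider a sequence that first deviates in stage $g$. It wins the same stages as the key before $g$ and none after $g$. It can win $g$ only if $g$ is active. By (C1), it does no better than the key.

**Occupancy.** We claim that, up to one normalizing constant, $\pi^*$ gives a latent state in layer $h$ and block $j$ the discounted mass
$$\sigma_h\big(M+\Lambda w_j(\omega)\mathbf 1[\text{on the key}]\big).$$
This holds in layer $0$. In a later layer, a node whose last action differs from the key's receives only its initial mass $\sigma_hM$. Any other node receives $\sigma_h/\sigma_{h-1}$ times its parent's mass, plus any mass born there. The claim follows by induction.

Let $\theta^*$ give each layer its total mass under $\mu^*$, placed on the feature with the key's action. Give the absorbing states their exact masses. Since $w_j$ and $\nu_j$ have equal totals, $\mu_{\theta^*}$ is given by the same display, with the same constant and with $\nu_j$ in place of $w_j$. Both measures are uniform over the representatives of a latent state. This gives the stated ratios. ∎

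### A.2 Proof of Lemma 2

We bound the error averaged over the key, the trees and the names. Call the terms involving $\Lambda$, in the multiplicities and in $p$, the *main part*. There are at most $M|\Omega|2^D$ latent states. The main part of each layer, and of the unnormalized $p$, has size at least $\Lambda M$. So the remainder is at most $\zeta=M|\Omega|2^D/\Lambda$ times the main part. We will choose $\zeta\le1$.

**Step 1: a test episode.** By (C4), a draw from $p$ comes from the main part of layer $0$ with probability at least $1/3$. From such a state, $V^*\ge1/6$ by (C1).

After learning, run $\hat\pi$ from such a draw until absorption. Since $V^*\ge V^{\hat\pi}$ everywhere, it suffices to show that this test episode has expected return at most $1/15$. The error is then at least $\frac13(\frac16-\frac1{15})=\frac1{30}$.

**Step 2: fresh states and trees.** A *reset* is a draw of an initial state, or a query at a nonabsorbing state whose name has not appeared before. Consider the following ideal experiment.

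- Every returned nonabsorbing state has a uniformly random unused name in its layer.
- Every reset enters a new independent tree at a node on the key.
- The script of this tree is drawn proportionally to $\nu_j$ for a new name in block $j$. For an initial state, it is drawn from the appropriate main part.

At most $N'=2(N+D+1)$ names appear during learning and testing. In the real experiment, reveal the naming bijection only as needed. A returned state is uniform among at least $M$ representatives, so it repeats an earlier state with probability at most $N'/M$. A new name denotes a uniform unrevealed state, whose law is within $N'/M$ in total variation of uniform on its layer.

A uniform state, or an initial draw, misses the main part with probability at most $\zeta$. Otherwise its tree is uniform among the $M$ trees of its script, and repeats an earlier tree with probability at most $N'/M$.

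The two experiments can therefore be coupled to agree except with probability $N'(2N'/M+\zeta)$. Choose $M$ and then $\Lambda$ to make this at most $1/100$. In both of our applications, $\log M$ and $\log\Lambda$ can be taken polynomial in $H$.

**Step 3: an experiment without a key.** We next define a null experiment, in which names and stopping are as in the ideal one. At a reset, draw only the entry layer, whether the entry stage is active, and the coins of that stage before the entry block. These have the same joint law as in the ideal experiment, which does not depend on $z$.

Attach independent Bernoulli$(b)$ coins to all descendants of the entry that end a coin block, indexing them by the actions played since entry. Declare the entry stage won exactly when it is active and its coins are accepted. Declare every later stage lost.

This experiment is independent of $z$. Its test episode chooses its actions in stage $0$ independently of its coins. By (C3), its expected return is at most $c_0/4=1/24$.

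**Step 4: coupling.** Draw $z$ independently of the null experiment, and complete each null tree to an ideal one as follows. Suppose first that the reset was by a new name in a coin block $j$ of an active stage. Set the script's coin $j$ equal to the null coin at the node on the key that ends block $j$. By (C2), this has the correct conditional law. In all cases, draw the rest of the script from its conditional law, and overwrite the coins on the key with the script's coins. This produces the ideal experiment.

Call a block *complete* for a query if all its $k$ actions were played after entry. Consider three events in the null run.

- **(E1)** A query that ends a stage agrees with $z$ on its first complete block, or on that stage's lock block when this block is complete.
- **(E2)** A query ends a stage later than its entry stage, and its null coins for that stage are accepted.
- **(E3)** A reset in the final lock block has stage $G$ active and its coins rejected.

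Suppose that none occurs, and consider a query that ends a stage. Without (E1), the only coin on the key that it can pass after entry is the one ending an incomplete entry block. Initial draws enter at the start of a block, so this requires a reset by a new name. If the entry stage is active, we made that coin agree in the two experiments. If it is inactive, the coin is irrelevant.

Without (E1), clause (b) can apply only if entry occurred inside the lock block in question. The node then agrees with $z$ on the coin blocks of that stage, so (b) requires $g=G$. Without (E3), an active stage $G$ is already won by (a). The entry stage therefore has the same outcome in both experiments. Without (E2), later stages are lost in both. Hence the two runs coincide.

At most $N+G+1$ queries end a stage. The null run is independent of $z$, so (E1) has probability at most $2(N+G+1)2^{-k}$. It never uses the coins in (E2), so (E2) has probability at most $(N+G+1)\delta$. By (C3), (E3) has probability at most $N\delta$. These sum to at most $1/100$.

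The real test episode thus has expected return at most $\frac1{24}+\frac1{100}+\frac1{100}<\frac1{15}$. ∎

## B Proof of Lemma 3

We use Picard iteration in a weighted norm, as for backward stochastic differential equations [10]. We evaluate the iterates by multilevel Monte Carlo [11], which has been applied to nested expectations in [12, 13].

### B.1 Picard Iteration

Let $\tau=\lceil H\log(4/\eta)\rceil$. Define $v_\tau=0$ and $v_h=\mathcal Tv_{h+1}$, so that $\|v_0-f^\pi\|_\infty\le\gamma^\tau\le\eta/4$. With $m_h=m_{v_{h+1}}\in[0,1]$, we have
$$v_h(s)=\mathbb E_\pi\Big[\sum_{t=h}^{\tau-1}\gamma^{t-h}\big((1-\gamma)r(s_t,a_t)+\beta m_t(s_t)\big)\Bigm|s_h=s\Big].\tag{6}$$
Start from $m_h^0=0$. Define $v_h^i$ by (6) with $m^i$ in place of $m$, and put $m_h^{i+1}=\min\{1,m_{v_{h+1}^i}\}$.

Along a trajectory of $\pi$ from any fixed $s_0$, let
$$e_h^i=\gamma^h(v_h^i-v_h)(s_h),\qquad\xi_h^i=\gamma^h(m_h^i-m_h)(s_h).$$
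Then $e_\tau^i=0$ and $e_h^i=\beta\xi_h^i+\mathbb E[e_{h+1}^i|s_h]$. The triangle inequality for $m_v$, followed by Jensen's inequality, gives
$$(\xi_h^{i+1})^2\le\mathrm{Var}(e_{h+1}^i|s_h).$$

Put $\kappa=1+\Gamma\beta^2$. The inequality $(y+y')^2\le\kappa y^2+\frac\kappa{\kappa-1}y'^2$ yields
$$\mathbb E(e_h^i)^2\le\kappa\,\mathbb E(e_{h+1}^i)^2-\kappa\,\mathbb E(\xi_h^{i+1})^2+\frac\kappa\Gamma\,\mathbb E(\xi_h^i)^2.$$
Multiply by $\kappa^{h-1}$ and sum over $h<\tau$. With $U_i=\sum_{h<\tau}\kappa^h\,\mathbb E(\xi_h^i)^2$, we obtain
$$\kappa^{-1}(e_0^i)^2+U_{i+1}\le U_i/\Gamma.$$
Since $U_0\le\tau\kappa^{\tau-1}$, it follows that $(e_0^i)^2\le\tau\kappa^\tau\Gamma^{-i}$. Moreover, $\tau\log\kappa\le4\Gamma x\tau/H=O((1+x)\ell)$. Thus $\|v_0^I-f^\pi\|_\infty\le\eta/2$ for some integer $I\ge1$ with
$$I=O\big(1+(1+x)\ell/\log\Gamma\big).$$

### B.2 Multilevel Estimation

Say that a function has *cost* $K\ge1$ if, for every input and every $\varepsilon\in(0,1]$, it can be estimated with RMS error $\varepsilon$ using at most $K\varepsilon^{-3}$ samples. We use two rules.

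**Rule 1.** *If $F_1,\dots,F_n$ have cost $K$, and $\phi$ is known and $1$-Lipschitz in each argument, then $\phi(F_1,\dots,F_n)$ has cost $n^4K$.*

Indeed, it suffices to estimate each argument to accuracy $\varepsilon/n$.

**Rule 2.** *Let $B\ge1$. If $F$ has cost $K$, $|F|\le B$, and $Y$ can be drawn with at most $B$ samples, then $\mathbb EF(Y)$ has cost $O(B^3K)$.*

To prove this, let $J$ be the least integer with $2^{-J}\le\varepsilon/2$. Let $\hat F_j$ have RMS error $2^{-j}$, and put $\hat F_{-1}=0$. For each $j=0,\dots,J$, average
$$N_j=\big\lceil64B^2\varepsilon^{-2}4^{-j}2^{(J-j)/2}\big\rceil$$
independent copies of $\hat F_j(Y)-\hat F_{j-1}(Y)$, using the same $Y$ in both terms of a copy. Then add the averages.

The bias is at most $\varepsilon/2$. Each copy has second moment at most $9B^24^{-j}$, so the variance is at most $\frac9{64}\varepsilon^2\sum_j2^{-(J-j)/2}\le\varepsilon^2/2$. Each copy uses at most $3BK8^j$ samples. Since $2^J\le4/\varepsilon$, rounding $N_j$ up at most doubles it, and the total number of samples is
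$$O\Big(B^3K\varepsilon^{-2}\sum_{j\le J}2^{(J+j)/2}\Big)=O(B^3K\varepsilon^{-3}).$$

Now suppose that $m^i$, as a function of $(h,s)$, has cost $K_i$, with $K_0=1$. The sum defining $v^i$ in (6) is bounded by $1+\tau$. It involves at most $\tau$ values of $m^i$, on a trajectory of at most $\tau$ samples. By the two rules, $v^i$ has cost $\tau^{O(1)}K_i$.

Passing from $v^i$ to $Q_{v^i}$, to $\bar Q_{v^i}$ and to $m^{i+1}$ takes a constant number of further applications. Noisy rewards are simply included in $Y$. Hence $K_{i+1}\le\tau^{O(1)}K_i$, and $v_0^I$ has cost $\tau^{O(I)}$. Estimating it to accuracy $\eta/2$ proves the lemma. ∎

## C Proof of Theorem 3

Let $k=\lceil x^{2/3}\rceil$. For each $K\subseteq\{1,\dots,d\}$, define a deterministic policy $o_K$. At $s$, it plays the first action $a$ with $\sum_{j\in K}\psi_j(s,a)>0$, or a fixed action if there is none.

Let $K^*$ be the support of $\theta^*$, and let $\bar\mu^*$ be the state marginal of $\mu^*$. By (3), $o_{K^*}=\pi^*$ on the support of $\bar\mu^*$, and $\pi^*$ never leaves this support.

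**A shorter problem.** Form an MDP on $\mathcal S$ in which action $K$ runs $o_K$ for $k$ steps. Its discount is $\gamma^k$, and its reward is the expectation of $\frac{1-\gamma}{1-\gamma^k}\sum_{t<k}\gamma^tr(s_t,a_t)$. Its horizon $H'=1/(1-\gamma^k)$ satisfies
$$2\le H/k\le H'\le\min\{H,2H/k\}.$$
In particular, $x'=\alpha^2H'\le2x^{1/3}$. Each policy of the new MDP has the same value as the policy it induces in the original MDP. Always playing $K^*$ is therefore optimal on the support of $\bar\mu^*$, where it has value $V^*$. We extend it optimally elsewhere.

Let $p_t$ be the law of $s_t$ under $\pi^*$ in the original MDP. Give the new MDP the initial distribution
$$p'=\frac{1-\gamma}{1-\gamma^k}\sum_{t<k}\gamma^tp_t\ \ge\ \frac pk.$$
The state occupancy of always playing $K^*$ from $p'$ is
$$(1-\gamma)\sum_{n\ge0}\sum_{t<k}\gamma^{nk+t}p_{nk+t}=\bar\mu^*.$$

For each pair $(j,K)$, form a feature from the state marginal of $\psi_j$ and the action $K$. These $d2^d$ features are $\alpha$-accurate, with weight $\theta_j^*$ on $(j,K^*)$.

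Run Algorithm 1 on the new MDP with accuracy $\epsilon/k$. This is possible because the algorithm never samples the initial distribution. Suboptimality is nonnegative at every state and $p\le kp'$, so the error from $p$ is at most $\epsilon$.

**Counting samples.** There are $T=O(d\eta^{-2})$ rounds. The analysis of Algorithm 1 does not need the estimates for different features to be independent. For each $j$, we can therefore use one state $s$ for all $K$.

From $s$, build $O(\eta^{-2})$ independent trajectory trees [14] of depth $k$, sampling every action once at every internal node. Each tree uses at most $k|\mathcal A|^k$ samples and contains one trajectory of every $o_K$. Apply Lemma 3 at $s$ and at all leaves. This gives the required estimate for every $K$. Each sample of the new MDP used by Lemma 3 costs $k$ original samples.

Here $\ell=O((1+x')\log(H/\epsilon))$ and $\log(H'\ell)=O(\log H)$. The total number of samples is thus at most
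$$d^2\,k\,|\mathcal A|^k\,(H/\epsilon)^{O((1+x')^2\log H)}.$$
Both $k$ and $(1+x')^2$ are $O(1+x^{2/3})$, which proves the theorem. ∎
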